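# Oops, I Left the Lattice: Sharper Guarantees for Gradient-Informed Discrete Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Grathwohl et al. (2021) proved that Gibbs-With-Gradients retains a fraction $e^{-LD_H^2/2}$ of the efficiency of the exact locally-informed sampler whenever the log-probability is $L$-smooth. We give exact samplers with a better constant under the same assumption, using no more evaluations per step on average. For a window of one site we gain a factor of order $1+L$, and we show that no first-order sampler can gain more. For every even window we halve the exponent, and for a window of two sites the new exponent is optimal. For a window of $r$ sites and small $L$, we reduce the exponent from order $Lr$ to order $L^2r$, and this order is optimal too.

## 1. Introduction

A locally-informed sampler inspects every state near the current one before choosing where to move. This gives good moves at a cost that grows with the dimension. Gibbs-With-Gradients (GWG) replaces the inspection with a first-order expansion. The main theorem of Grathwohl et al. (2021) bounds the resulting loss by a factor that is free of the dimension, but exponential in the smoothness constant times the window size.

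We ask how much of this loss is necessary. GWG evaluates gradients only at the two ends of a move. A gradient taken elsewhere can carry information about many moves at once. We take gradients at the center of a group of candidate moves, at half-completed moves, and at points where a few sites are partway between two values.

These three choices give three samplers with a common acceptance rule. We compare each with the exact informed sampler. We then prove lower bounds for every reversible sampler that sees the target through values and gradients.

## 2. Background

The target is $p(x)\propto e^{f(x)}$ on a space $\mathcal X$ of $D$ sites, either all binary or all one-hot with $K$ categories. The function $f$ accepts real inputs and is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. An *evaluation* returns $f$ and $\nabla f$ at one real point. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

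Let $d$ be the Hamming distance. For $1\le r\le D$, the window is $H(x)=\{y:1\le d(x,y)\le r\}$, and $D_H=\max_{y\in H(x)}\|y-x\|$. Put $\ell=L$ for binary data and $\ell=2L$ for one-hot data, so that
$$LD_H^2=\ell r .$$
From now on we divide one-hot vectors by $\sqrt2$. In both cases $f$ is then $\ell$-smooth and $\|x-y\|^2=d(x,y)$ on $\mathcal X$.

### 2.1 Locally-Informed Proposals

Define
$$W(x,y)=e^{(f(y)-f(x))/2},\qquad Z(x)=\sum_{y\in H(x)}W(x,y).$$
The locally balanced proposal of Zanella (2020) is $W(x,y)/Z(x)$. Its Metropolis-Hastings kernel is
$$Q(x,y)=\frac{W(x,y)}{\max\{Z(x),Z(y)\}},\qquad y\in H(x).$$
Including $x$ in its own window only lowers these entries, so our guarantees also hold under that convention.

### 2.2 Comparing Kernels

For a $p$-reversible kernel $P$, let $\mathrm{Gap}(P)$ be one minus its second largest eigenvalue. Let $\mathrm{var}_p(h,P)=\lim_n n^{-1}\mathrm{var}\big(\sum_{t\le n}h(X_t)\big)$ for the stationary chain. Theorem 2 of Zanella (2020) states that if $P(x,y)\ge c\,Q(x,y)$ for all $x\ne y$, which we abbreviate as $P\ge cQ$, then
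$$\mathrm{var}_p(h,P)\le\frac{\mathrm{var}_p(h,Q)}c+\frac{1-c}c\,\mathrm{var}_p(h),\qquad \mathrm{Gap}(P)\ge c\,\mathrm{Gap}(Q).\tag{1}$$

GWG uses $\langle\nabla f(x),y-x\rangle$ in place of $f(y)-f(x)$ in the proposal and needs two evaluations per step. Theorem 1 of Grathwohl et al. (2021) is (1) for its kernel $Q^\nabla$, with $c=e^{-\ell r/2}$.

## 3. Searching for More Structure

The function $\|y-x\|^2$ is a sum over sites, so it can be moved into a factorized proposal at no cost. Doing so makes the Taylor remainder convex, a device familiar from binary programming (Hammer and Rubin, 1970). Fix $x$ and set
$$R(z)=\tfrac12\big[f(z)-f(x)-\langle\nabla f(x),z-x\rangle\big]+\tfrac\ell4\|z-x\|^2 .$$
Then $W(x,y)=w(y)e^{R(y)}$, where
$$w(y)=\exp\big(\tfrac12\langle\nabla f(x),y-x\rangle-\tfrac\ell4\|y-x\|^2\big)$$
is a product over sites. Product weights under a constraint on the number of changed sites can be summed and sampled by dynamic programming, with no further evaluations.

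The map $\nabla R$ is monotone and $\ell$-Lipschitz. Hence the tangent plane $R_u(y)=R(u)+\langle\nabla R(u),y-u\rangle$ at any real point $u$ satisfies
$$R_u(y)\le R(y)\le R_u(y)+\tfrac\ell2\|y-u\|^2.\tag{2}$$
Write $b=\ell r/2$. Since $R(x)=0$ and $\nabla R(x)=0$,
$$0\le R(z)\le\tfrac\ell2\|z-x\|^2,\qquad\|\nabla R(z)\|\le\ell\|z-x\|,\qquad R\le b\text{ on }H(x).\tag{3}$$
The constant $e^{-b}$ of GWG corresponds to using (2) at $u=x$ alone.

## 4. Gibbs With Races

We never compute $Z(x)$. We let a random time stand in for it.

A *race* consists of two procedures. The *forward* procedure takes $x$ and returns a state $Y$ and a time $T$. The *planted* procedure takes $x$ and $y\in H(x)$ and returns a time $T_{xy}$. This time is exponential with a random rate $\hat Z_{xy}$, which need not be computable. We require
$$\Pr[Y=y,\ T\in dt]=W(x,y)\,E\big[e^{-t\hat Z_{xy}}\big]\,dt\qquad\text{for all }y\in H(x).\tag{4}$$

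> **Algorithm 1: Gibbs With Races**
>
> **Input:** $f$, its smoothness bound, a race, and the current state $x$.
> 1. Run the forward procedure at $x$ to get $(Y,T)$. If $Y\notin H(x)$, stay at $x$.
> 2. Run the planted procedure on $(Y,x)$ with fresh randomness to get $T_{Yx}$.
> 3. Move to $Y$ if $T<T_{Yx}$. Otherwise stay at $x$.

Multiplying (4) by $\Pr[T_{yx}>t]$ and integrating over $t$ gives the kernel
$$P(x,y)=W(x,y)\,E\left[\frac1{\hat Z_{xy}+\hat Z_{yx}}\right],\qquad y\in H(x),\tag{5}$$
where the two rates are independent. Since $p(x)W(x,y)=\sqrt{p(x)p(y)}$, this kernel is $p$-reversible.

Appendix A constructs three races.

- The **group race** is rejection sampling in which one gradient, taken at the center of many candidates, rejects most of them.
- The **split race** cuts a move into two halves and shares a pool of half-moves among many candidates. If a half-move is too heavy for the pool to represent, its typical partner is light, and we reach it through that partner.
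- The **probe race** places a few sites partway between two random values. The gradient at that point biases which value each site keeps. This is repeated $m$ times.

### 4.1 Analyzing the Races

**Theorem 1.** *Let $f$ be $L$-smooth, let $p\propto e^f$, and let $r$ be any window size. There is a $p$-reversible kernel $P$, using at most two evaluations per step in expectation from every state, such that*

*(a)* $\displaystyle\mathrm{var}_p(h,P)\le\frac{\mathrm{var}_p(h,Q)}c+\frac{1-c}c\,\mathrm{var}_p(h)$ *for all $h$,*

*(b)* $\mathrm{Gap}(P)\ge c\,\mathrm{Gap}(Q)$,

*where*
$$c=\kappa\max\Big\{(1+\ell r)\,e^{-\ell r/2},\quad r^{-1/2}e^{-\ell\lceil r/2\rceil/2},\quad r^{-3}e^{-8\ell^2r}\Big\}.$$

The three terms come from the following proposition. Each is a ratio of efficiency to cost, realized by running Algorithm 1 on a random fraction of the steps.

**Proposition 1.** *The kernel of Algorithm 1 satisfies $P\ge c_0Q$ with these costs and constants.*

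| Race | Range | Expected evaluations, at most | $c_0$ |
|---|---|---|---|
| Group | all $r,\ell$ | $Ce^{\ell r/2}/(1+\ell r)$ | $1/2$ |
| Split | $r\ge2$ | $12\,e^{\ell\lceil r/2\rceil/2}$ | $1/(32\sqrt r)$ |
| Probe, $m\ge1$ | $r\ge2$, $\ell\le1$ | $2m+2$ (on every run) | $\kappa r^{-2}\exp\big(-5\ell^{3/2}r/\sqrt m-7\ell^2r\big)$ |

Both results are proved in Appendix A. The last row also gives an improvement under a hard cap on cost: with four evaluations per step, $c_0\ge\kappa r^{-2}e^{-12\ell^{3/2}r}$.

**An example:** The lattice Ising model of Grathwohl et al. (2021), with coupling $\theta$, is $8\theta$-smooth. For even $r$ their constant is $e^{-4\theta r}$, while the split race gives $e^{-2\theta r}/(192\sqrt r)$ at the same average cost. When $\theta$ is of order $r^{-1/2}$, their constant is $e^{-\Theta(\sqrt r)}$, while the probe race loses only a polynomial in $r$.

### 4.2 Limits of First-Order Samplers

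A *first-order sampler with budget $B\ge1$* is a randomized algorithm that is given $\mathcal X$, $L$, $r$ and the current state. It makes adaptive evaluations at arbitrary real points and returns the next state, which may lie outside the window. For every $L$-smooth $f$, its kernel $P$ must be $p$-reversible, and it must use at most $B$ evaluations in expectation from every state.

**Theorem 2.** *In each case below there is a state space on which every first-order sampler with budget $B$ satisfies the stated bound for some $L$-smooth $f$.*

*(a) For $r\in\{1,2\}$ and every $\ell>0$, on binary data,*
$$\mathrm{Gap}(P)\le CB\,(1+\ell)\,e^{-\ell/2}\,\mathrm{Gap}(Q).$$

*(b) For every $\ell>0$ and all $r\ge r_0(\ell)$,*
$$\mathrm{Gap}(P)\le CB\,e^{-\kappa r\min\{\ell,\ell^2\}}\,\mathrm{Gap}(Q).$$
*Here the data are binary when $\ell$ is below an absolute constant, and one-hot otherwise.*

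The proof is in Appendix B. Let $c^*$ be the best constant that a sampler with budget two can guarantee in (1) over all state spaces and targets. The two theorems give the following picture.

| Window | GWG guarantee | Best possible guarantee |
|---|---|---|
| $r=1$ | $e^{-\ell/2}$ | $c^*=\Theta\big((1+\ell)e^{-\ell/2}\big)$ |
| $r=2$ | $e^{-\ell}$ | $\kappa e^{-\ell/2}\le c^*\le C(1+\ell)e^{-\ell/2}$ |
| $r\to\infty$ | $e^{-\ell r/2}$ | $\kappa\min\{\ell,\ell^2\}\le\frac1r\log\frac1{c^*}\le\min\{\ell/4,\,8\ell^2\}+o(1)$ |

Appendix B also shows that GWG really loses a factor of order $e^{-\ell/2}$ when $r=1$. A change of algorithm is therefore needed to reach the optimum.

## 5. Relationship to Other Samplers

The closest result is Theorem 1 of Grathwohl et al. (2021), and we know of no later improvement of its constant under its hypothesis. Later gradient samplers make larger moves through paths, parallel updates or auxiliary variables (Sun et al., 2022; Zhang et al., 2022; Rhodes and Gutmann, 2022). Gissler et al. (2026) prove contraction for discrete Langevin samplers under weak-interaction conditions. Li and Zhang (2026) also evaluate gradients off the lattice. Their guarantee for the adjusted chain is a minorization that is exponentially small in the squared diameter of the whole space.

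Multiple-try Metropolis approximates $Q$ by spending one evaluation on each candidate (Gagnon et al., 2023; Caprio et al., 2025). Plain rejection sampling likewise simulates the informed proposal with at most $e^{\ell r/2}$ expected evaluations, which only recovers the GWG rate. Our gains come from sharing each evaluation among many possible moves.

Several of our tools are borrowed.

- Exponential races are the viewpoint of Maddison (2016). When $\hat Z_{xy}=Z(x)$, Algorithm 1 is Barker's rule. Gonçalves et al. (2017) showed how to implement that rule without computing it, and Kakkad and Vats (2024) applied this to intractable proposals.
- Planting a state in a pool is standard in multiple-try and particle methods (Liu et al., 2000; Andrieu et al., 2010).
- The group race combines tangent envelopes (Gilks and Wild, 1992), group testing (Dorfman, 1943) and Jung's classical bound on enclosing balls.
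- The probe race adapts the Maurey–Pisier interpolation (Pisier, 1986) to a lattice. For Gaussian proposals, the analogous passage from $\ell r$ to $\ell^2r$ appears in Fan et al. (2023) and Chen et al. (2026).
- Smoothing a maximum of linear functions to hide information is a standard lower-bound technique in optimization (Guzmán and Nemirovski, 2015).

## 6. Future Directions and Conclusion

We have determined the worst-case price of first-order access up to a constant for windows of one site. For two sites we have determined its exponent, and for wide windows the order of its exponent. The exact exponent for $r\ge3$ remains open. We also do not know whether $\ell^{3/2}$ can be replaced by $\ell^2$ under a constant cap on the evaluations in every step.

These are worst-case guarantees, with untuned constants and no experiments. They count evaluations and not the auxiliary arithmetic. Unlike GWG, our samplers take $L$ as an input, and the group and split races need it to be a valid bound in order to be exact. Removing this requirement would be useful for deep energy-based models.

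## References

Andrieu, C., Doucet, A., and Holenstein, R. Particle Markov chain Monte Carlo methods. *JRSS B*, 2010.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.

Caprio, R., Power, S., and Wang, A. Q. Analysis of multiple-try Metropolis via Poincaré inequalities. arXiv:2504.18409, 2025.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

Darroch, J. N. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.

Dorfman, R. The detection of defective members of large populations. *Ann. Math. Statist.*, 1943.

Fan, J., Yuan, B., and Chen, Y. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.

Gagnon, P., Maire, F., and Zanella, G. Improving multiple-try Metropolis with local balancing. *JMLR*, 2023.

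Gilks, W. R. and Wild, P. Adaptive rejection sampling for Gibbs sampling. *Applied Statistics*, 1992.

Gissler, A., Saremi, S., and Bach, F. Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587, 2026.

Gonçalves, F. B., Łatuszyński, K., and Roberts, G. O. Barker's algorithm for Bayesian inference with intractable likelihoods. *Braz. J. Probab. Stat.*, 2017.

Grathwohl, W., Swersky, K., Hashemi, M., Duvenaud, D., and Maddison, C. J. Oops I took a gradient: Scalable sampling for discrete distributions. *ICML*, 2021.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

Hammer, P. L. and Rubin, A. A. Some remarks on quadratic programming with 0-1 variables. *RAIRO*, 1970.

Kakkad, D. and Vats, D. Exact MCMC for intractable proposals. arXiv:2410.10282, 2024.

Le Gruyer, E. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *GAFA*, 2009.

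Li, G. and Zhang, R. Accelerating discrete Langevin samplers via continuous intermediates. arXiv:2612.09123, 2026.

Liu, J. S., Liang, F., and Wong, W. H. The multiple-try method and local optimization in Metropolis sampling. *JASA*, 2000.

Maddison, C. J. A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*. MIT Press, 2016.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer, 1986.

Rhodes, B. and Gutmann, M. Enhanced gradient-based MCMC in discrete spaces. *TMLR*, 2022.

Sun, H., Dai, H., Xia, W., and Ramamurthy, A. Path auxiliary proposal for MCMC in discrete space. *ICLR*, 2022.

Wells, J. C. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geometry*, 1973.

Zanella, G. Informed proposals for local MCMC in discrete spaces. *JASA*, 2020.

Zhang, R., Liu, X., and Liu, Q. A Langevin-like sampler for discrete distributions. *ICML*, 2022.

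## A. Proof of Theorem 1

Sections A.1–A.3 prove the three rows of Proposition 1. Every forward or planted procedure begins with one evaluation at its base point $x$, which defines $w$ and $R$.

### A.1 The Group Race

**Definitions.** Let $\nu\propto w$ be a probability on $H(x)$. Candidates $(y,\xi)$ arrive at the times of a Poisson process of rate $e^b\sum_{y\in H(x)}w(y)$, with $y\sim\nu$ and $\xi\sim\mathrm{Exp}(1)$ independent. A candidate is *kept* if $R(y)+\xi\ge b$. By (3) this has probability $e^{R(y)-b}$, so kept copies of $y$ arrive at rate $W(x,y)$.

The forward procedure returns the first kept state and its time. The planted procedure ignores $y$ and returns the time from a run of the forward procedure. Thus (4) holds with $\hat Z_{xy}=Z(x)$, and (5) gives $P\ge Q/2$.

It remains to find the first kept candidate cheaply. If $b<1$, we test candidates one at a time, at expected cost at most $e$. Assume $b\ge1$ from now on.

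**Testing a group.** Take at most $k$ candidates $y^j$, and let $u$ be the center of their smallest enclosing ball. This center is a convex combination $\sum_j\alpha_jy^j$ of candidates on the boundary of the ball. Since $\|y^i-y^j\|^2\le2r$, the squared radius is
$$\sum_j\alpha_j\|y^j-u\|^2=\frac12\sum_{i,j}\alpha_i\alpha_j\|y^i-y^j\|^2\le r\Big(1-\sum_j\alpha_j^2\Big)\le r\Big(1-\frac1k\Big).$$
Evaluate at $u$, and discard each candidate in the group with $R_u(y)+\xi<b/k$. By the upper bound in (2), a discarded candidate has $R(y)+\xi<b$, so it is not kept. By the lower bound in (2), a survivor has $R(y)+\xi\ge b/k$.

**Counting evaluations.** Process the candidates in consecutive batches of $n=\lceil b^2\rceil$, stopping after the first batch that contains a kept candidate. Put $J=\lfloor\log_2b\rfloor$. Within a batch, run rounds $k=2^J,2^{J-1},\dots,1$. Round $k$ divides the survivors into groups of size $k$, with at most one smaller group, and tests each group. Round 1 is the exact test.

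Charge a candidate $1/k$ for entering round $k$. If $k$ is the last round it enters, its total charge is at most $2/k$. Either $k=2^J>b/2$, or the candidate survived round $2k$ and so $1/k\le2(R(y)+\xi)/b$. Its total charge is therefore at most $4(1+R(y)+\xi)/b$. The incomplete groups add at most $J+1\le2n/b$ evaluations. Hence a batch costs at most $10n(1+E_\nu R)/b$ in expectation.

The index of the first kept candidate has mean $e^b/E_\nu e^R\le e^b/(1+E_\nu R)$. The batches are independent and identically distributed, so Wald's identity bounds the expected total cost by
$$\Big(1+\frac{e^b}{n(1+E_\nu R)}\Big)\frac{10n(1+E_\nu R)}b\le\frac{10n(1+b)}b+\frac{10e^b}b\le\frac{Ce^b}b .$$
This proves the first row.

### A.2 The Split Race

**Definitions.** At the start of a step, assign each site to block 1 or block 2 by an independent fair coin. Both procedures use this same partition. If block 1 is empty, stay at $x$.

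Let $H_1$ be the configurations of block 1 that differ from $x$ in at least one and at most $\lceil r/2\rceil$ sites. Let $H_2$ be the configurations of block 2 that differ from $x$ in at most $\lfloor r/2\rfloor$ sites. We run Algorithm 1 with the window $H'(x)=H_1\times H_2\subseteq H(x)$. The relation $y\in H'(x)$ is symmetric, so (5) and reversibility hold for each partition. For $y\in H(x)$ with $d(x,y)=s$,
$$\Pr[y\in H'(x)]\ge\binom s{\lceil s/2\rceil}2^{-s}\ge\frac1{2\sqrt r}.\tag{6}$$

Let $Z'=\sum_{y\in H'(x)}W(x,y)\le Z(x)$. Let $\mu=W(x,\cdot)/Z'$ on $H'(x)$, with block marginals $\mu_1,\mu_2$. Normalizing $w$ on $H'(x)$ gives a product $\nu_1\otimes\nu_2$, and (3) implies
$$\mu(a,a')\le e^b\,\nu_1(a)\,\nu_2(a').\tag{7}$$
Put $\rho_j=\mu_j/\nu_j$, $M=\lceil e^{b/2}\rceil$ and $\Gamma=e^{\ell\lceil r/2\rceil/2}$. Note that $M\le1+\Gamma$.

**Preliminaries.** Fix a configuration $a$ of either block, and evaluate at the state $u$ that equals $a$ on that block and $x$ elsewhere. By (2), every completion $y\in H'(x)$ of $a$ satisfies
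$$w(y)e^{R_u(y)}\le W(x,y)\le\Gamma\,w(y)e^{R_u(y)}.\tag{8}$$
The envelope on the right factorizes over sites. Rejection sampling therefore draws a completion from $\mu(\cdot\mid a)$ with at most $1+\Gamma$ expected evaluations.

A *pooled run on block 1* draws $a^1,\dots,a^M$ independently from $\nu_1$. Each pair $(j,y)$, where $y$ completes $a^j$, gets an independent exponential clock of rate $W(x,y)/(M\nu_1(a^j))$. The run returns the state and time of the first clock to ring. Evaluating at each pool member and thinning the envelopes (8) simulates this with at most $M+\Gamma$ expected evaluations.

The total rate of the clocks is
$$\hat Z=\frac{Z'}M\sum_{j=1}^M\rho_1(a^j).$$
Writing $y=(y_1,y_2)$, the output has density
$$\sum_{j=1}^ME\Big[\mathbf 1\{a^j=y_1\}\frac{W(x,y)}{M\nu_1(y_1)}e^{-t\hat Z}\Big]=W(x,y)\,E\big[e^{-t\hat Z}\mid a^1=y_1\big].\tag{9}$$
A pooled run on block 2 is defined symmetrically.

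**The two variants.** Each call of the forward or planted procedure chooses between two variants with its own fair coin.

1. *Forward:* do a pooled run on block 1. *Planted:* do the same with $a^1=y_1$, and return its time.
2. *Forward:* do a pooled run on block 2, keep its time and its block 1 value, and redraw block 2 from $\mu$ given that value. *Planted:* draw $a'\sim\mu(\cdot\mid y_1)$, do a pooled run on block 2 with $a^1=a'$, and return its time.

Variant 1 satisfies (4) by (9). In variant 2, with $\hat Z$ now the rate for block 2, the forward density is
$$\sum_{a'}Z'\mu(y_1,a')\,E\big[e^{-t\hat Z}\mid a^1=a'\big]\,\mu(y_2\mid y_1)=W(x,y)\sum_{a'}\mu(a'\mid y_1)\,E\big[e^{-t\hat Z}\mid a^1=a'\big].$$
This is again (4), so the mixture of the two variants satisfies (4).

**Normalizing constant bounds.** Each unplanted pool member contributes $Z'/M$ to $E\hat Z_{xy}$. The planted member contributes $Z'/M$ times $\rho_1(y_1)$ in variant 1. In variant 2 it contributes $Z'/M$ times
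$$\sum_{a'}\frac{\mu(y_1,a')}{\mu_1(y_1)}\,\frac{\mu_2(a')}{\nu_2(a')}\le\frac{e^b}{\rho_1(y_1)},$$
where we used (7). One of $\rho_1(y_1)$ and $e^b/\rho_1(y_1)$ is at most $e^{b/2}\le M$. So for every $y\in H'(x)$, at least one variant has $E\hat Z_{xy}\le2Z(x)$.

With probability at least $1/4$, both rates in (5) come from such a variant. Given the partition, Jensen's inequality then yields
$$P(x,y)\ge\frac14\cdot\frac{W(x,y)}{2Z(x)+2Z(y)}\ge\frac{Q(x,y)}{16},\qquad y\in H'(x).$$
Averaging with (6) gives $c_0=1/(32\sqrt r)$. Each of the two procedures costs at most $1+(M+\Gamma)+(1+\Gamma)\le6\Gamma$. This proves the second row.

### A.3 The Probe Race

**Definitions.** For $\beta>0$, let $\pi(z)\propto\beta^{d(x,z)}w(z)$ on all of $\mathcal X$. This is a product measure, and $E_\pi d(x,z)$ increases continuously from $0$ to $D$ with $\beta$. Choose the $\beta$ closest to 1 for which $E_\pi d(x,z)\in[1,r]$. Put $\bar R=E_\pi R$ and
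$$\eta=\min\Big\{\sqrt{\ell/m},\ \frac1{2m}\Big\},\qquad\gamma=\frac{1-\eta}{m\eta}.$$

Under the *reference law*, $y,z^1,\dots,z^m$ have law $\pi$, the variables $V,\tau_i,S_i$ for $i\le D$ are uniform on $[0,1]$, and all are independent. For $k\le m$ define
$$t_k=\frac{(1-\eta)(k-1+V)}m,\qquad F_k=\{i:t_k\le\tau_i<t_k+\eta\}.$$
The sets $F_k$ are disjoint because $\eta\le(1-\eta)/m$. For $t\in[0,1-\eta]$, define the point $u(t,z)$ site by site:
$$u_i(t,z)=\begin{cases}y_i,&\tau_i<t,\\ z_i+S_i(y_i-z_i),&t\le\tau_i<t+\eta,\\ z_i,&\tau_i\ge t+\eta.\end{cases}$$
The $k$-th probe is $u^k=u(t_k,z^k)$. With $\nabla_i$ the gradient in the coordinates of site $i$, set
$$a_i=\gamma\,\langle\nabla_iR(u^k),y_i-z_i^k\rangle\quad(i\in F_k),\qquad\Lambda=\sum_k\sum_{i\in F_k}(a_i-\log\cosh a_i).$$

The forward procedure draws all variables from the reference law and runs stages $k=1,\dots,m$. Stage $k$ evaluates at the current $u^k$. Then, independently for each $i\in F_k$, it applies the swap
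$$(y_i,z_i^k,S_i)\mapsto(z_i^k,y_i,1-S_i)$$
with probability $e^{-a_i}/(2\cosh a_i)$.

This swap preserves the reference law and fixes $u^1,\dots,u^k$. It negates $a_i$ and fixes every other $a_j$ from stages up to $k$. By induction, the density with respect to the reference law before stage $k$ is invariant under these swaps, and stage $k$ multiplies it by $\prod_{i\in F_k}e^{a_i}/\cosh a_i$. The final density is therefore $e^\Lambda$.

Using the final values of all variables, the procedure returns $Y=y$ and an exponential time of rate
$$\hat Z_{xy}=\frac{W(x,y)}{\pi(y)\,e^\Lambda}.$$
The planted procedure fixes $y$, draws the other variables from the reference law, makes no swaps, and uses the same formula for its rate. The forward density is $\pi(y)E[e^\Lambda\hat Z_{xy}e^{-t\hat Z_{xy}}\mid y]$ under the reference law, which is (4). A full step evaluates at $x$, at $Y$, and at $2m$ probes.

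**Preliminaries.** Fix $y\in H(x)$ and work under the planted law. We show that
$$E\Lambda\ge R(y)-\bar R-\chi,\qquad\chi=5\ell^{3/2}r/\sqrt m+6\ell^2r.\tag{10}$$

Let $z\sim\pi$, $u=u(t,z)$ and $\Psi(t)=ER(u)$. We have $E\|z-x\|^2\le r$ and $E\|z-y\|^2\le2r$. Each $u_i$ is a convex combination of $y_i$ and $z_i$, with coefficients that are identically distributed over sites and independent of $z$. Convexity of the squared norm thus gives $E\|u-x\|^2\le r$.

Let $u^{(i)}$ be $u$ with site $i$ reset to $z_i+S_i(y_i-z_i)$, and put $g_i=\langle\nabla_iR(u^{(i)}),y_i-z_i\rangle$. The sites of $u$ are independent, and the law of $u_i$ has $t$-derivative $\delta_{y_i}-\pi_i$. The product rule, followed by the fundamental theorem of calculus in $S_i$, gives
$$\Psi'(t)=\sum_iE\big[R(u_{-i},y_i)-R(u_{-i},z_i)\big]=\sum_iEg_i .$$
The variable $g_i$ does not depend on $\tau_i$, and $\Pr[i\in F_k\mid V]=\eta$. The times $t_k$ are uniform on $m$ equal intervals that tile $[0,1-\eta]$. Hence
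$$E\sum_k\sum_{i\in F_k}a_i=\gamma\eta\sum_kE\Psi'(t_k)=\Psi(1-\eta)-\Psi(0).\tag{11}$$

At $t=1-\eta$ we have $Eu-y=\frac\eta2E(z-y)$. At $t=0$ we have $E[u-z\mid z]=\frac\eta2(y-z)$ and $E\|u-z\|^2\le2\eta r/3$. Apply the lower bound in (2) at $y$ and the upper bound in (2) at $z$. With (3) and Cauchy–Schwarz, this gives
$$\Psi(1-\eta)\ge R(y)-\frac{\eta\ell r}{\sqrt2},\qquad\Psi(0)\le\bar R+\frac{\eta\ell r}{\sqrt2}+\frac{\eta\ell r}3.$$
So (11) is at least $R(y)-\bar R-2\eta\ell r$.

Next, $\|u^{(i)}-u\|\le\|y_i-z_i\|\le1$, so $|g_i|\le\|\nabla_iR(u)\|+\ell\|y_i-z_i\|$. By (3),
$$\sum_iEg_i^2\le2\ell^2E\|u-x\|^2+2\ell^2E\|y-z\|^2\le6\ell^2r.$$
Since $\log\cosh a\le a^2/2$,
$$E\sum_k\sum_{i\in F_k}\log\cosh a_i\le\tfrac12\gamma^2m\eta\cdot6\ell^2r\le\frac{3\ell^2r}{m\eta}.$$
Our choice of $\eta$ gives $2\eta\ell r+3\ell^2r/(m\eta)\le\chi$, which proves (10).

**Normalizing constant bounds.** We use two published facts.

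- A sum of independent Bernoulli variables has a mode at the floor or the ceiling of its mean (Darroch, 1964).
- Suppose $z$ has independent coordinates, and nonnegative functions $c_i$ satisfy $\varphi(z')-\varphi(z)\le\sum_ic_i(z)\mathbf 1\{z_i\ne z_i'\}$ for all $z,z'$. Then $\log Ee^{\varphi-E\varphi}\le\frac12E\sum_ic_i(z)^2$. This is a consequence of Marton's transportation inequality (Boucheron et al., 2013, Theorem 8.6).

Under $\pi$, the distance $d=d(x,z)$ is such a Bernoulli sum, with variance at most $r$. Let $s\in[1,r]$ be the mode given by the first fact. By Chebyshev's inequality, at most $5\sqrt r$ integers together carry mass at least $3/4$. So $\pi(d=s)^2\ge1/(45r)$.

By convexity, the second fact applies to $\varphi=-R$ with $c_i=\|\nabla_iR\|$. With (3) it gives $E_\pi e^{-R}\le e^{-\bar R+\ell^2r/2}$. Cauchy–Schwarz now yields
$$E_\pi\big[\mathbf 1\{d=s\}e^R\big]\ge\frac{\pi(d=s)^2}{E_\pi e^{-R}}\ge\frac{e^{\bar R-\ell^2r/2}}{45r}.$$

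If $\beta<1$ then $s=r$, and if $\beta>1$ then $s=1$. In all cases $\beta^{-d(x,y)}\le\beta^{-s}$ for $y\in H(x)$. Since $w\propto\beta^{-d}\pi$, keeping only the terms of $Z(x)$ at distance $s$ gives
$$\frac{W(x,y)}{Z(x)}\le\frac{\pi(y)e^{R(y)}}{E_\pi[\mathbf 1\{d=s\}e^R]}\le45r\,\pi(y)\,e^{R(y)-\bar R+\ell^2r/2}.$$
Put $X=\Lambda-E\Lambda$. Together with (10), this shows
$$\hat Z_{xy}\le45r\,Z(x)\,e^{\chi+\ell^2r/2}\,e^{-X}.\tag{12}$$

**An inequality for minimums.** Let $X'$ be the corresponding independent variable for the pair $(y,x)$. We need a lower bound on $E\min\{e^X,e^{X'}\}$.

Each term of $\Lambda$ is at most $\log2$ and vanishes when $y_i=z_i^k$. Let $k(i)$ be the stage with $i\in F_{k(i)}$, or 1 if there is none. Then $\Lambda\le r+N$, where $N=\#\{i:z_i^{k(i)}\ne x_i\}$ has the law of $d$. In particular, its mean and variance are at most $r$.

Since $\ell\le1$, (3) and (10) give $E\Lambda\ge-12r$, so $X\le13r+N$. Using $(v-r)_+\le v^2/(4r)$,
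$$E(X-15r)_+\le E(N-EN-r)_+\le\tfrac14 .$$
As $EX=0$, it follows that
$$\int_{-1}^{15r}\Pr[X>v]\,dv=E(X+1)_+-E(X-15r)_+\ge\tfrac34,$$
and likewise for $X'$. Both tail functions are nonincreasing, so Chebyshev's integral inequality gives
$$E\min\{e^X,e^{X'}\}\ge e^{-1}\int_{-1}^{15r}\Pr[X>v]\Pr[X'>v]\,dv\ge\frac{(3/4)^2}{16er}\ge\frac1{80r}.$$
Substituting (12) for both rates in (5), we obtain
$$P(x,y)\ge\frac{W(x,y)}{Z(x)+Z(y)}\cdot\frac{e^{-\chi-\ell^2r/2}}{3600\,r^2}\ge\frac{e^{-5\ell^{3/2}r/\sqrt m-7\ell^2r}}{7200\,r^2}\,Q(x,y).$$
This proves the third row.

### A.4 Conclusions

Suppose a row of Proposition 1 has cost bound $B\ge2$. Run that step with probability $2/B$, and otherwise stay put. The resulting kernel is reversible, costs at most two expected evaluations, and dominates $(2c_0/B)Q$.

The first two rows give the first two terms of Theorem 1. For the third term, take $m=r$ and use $5\ell^{3/2}\sqrt r\le5\ell\sqrt r\le\ell^2r+25/4$. Outside the range of its row, each of the last two terms is at most a constant times the first term. Choosing the best row and applying (1) proves Theorem 1. ∎

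## B. Proof of Theorem 2

We use the variational formula $\mathrm{Gap}(P)=\min_h\mathcal E_P(h)/\mathrm{var}_p(h)$, where
$$\mathcal E_P(h)=\tfrac12\sum_{x,y}p(x)P(x,y)\big(h(x)-h(y)\big)^2 .$$

### B.1 Windows of One or Two Sites

Here $\ell=L$. When $L$ is below an absolute constant, take $D=2$ and $f=0$, so that $\mathrm{Gap}(Q)\ge1$ and $\mathrm{Gap}(P)\le2$. We may therefore assume that $L$ is large.

**Definitions.** Let $k=\lceil L\rceil$ and $D=\lceil e^{L/2}\rceil\ge k$. For $u\in\mathbb R^D$, let $\sigma(u)$ be the average of its $k$ largest coordinates. Define the convex functions
$$\phi_0(u)=2\big(\sigma(u)-1/k\big)_+,\qquad\phi_i(u)=\max\{\phi_0(u),\ 2(u_i-1/k)\}\quad(1\le i\le D).$$
For $0\le i\le D$, put
$$G_i(z)=\min_u\{\phi_i(u)+\|z-u\|^2\},\qquad f_i(z)=LG_i(z)-\frac L2\|z\|^2-\frac L2\sum_jz_j .$$
The Moreau envelope $G_i$ is convex and 2-smooth, with gradient $2(z-u)$ for the minimizing $u$. Hence every $f_i$ is $L$-smooth.

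**An evaluation exposes few indices.** Let $u$ be the minimizer in $G_0(z)$. If $u_i\le\sigma(u)$, then $\phi_i(u)=\phi_0(u)$. Since $\phi_i\ge\phi_0$ everywhere, $u$ is then also the minimizer in $G_i(z)$. In that case $f_i$ and $f_0$ have the same value and gradient at $z$.

Fewer than $k$ indices have $u_i>\sigma(u)$. Call them *exposed*. Run the sampler from the state $0$ on $f_0$. If $i$ is never exposed, the run on $f_i$ with the same randomness is identical. Writing $P_i$ for the kernel on $f_i$ and $e_i$ for the $i$-th unit vector, we get $\sum_{i\ge1}P_i(0,e_i)\le1+kB$. Fix $i\ge1$ with
$$P_i(0,e_i)\le(1+kB)/D,\tag{13}$$
and take $f=f_i$ and $P=P_i$.

**Preliminaries.** On the cube, $f(z)=LG_i(z)-L\sum_jz_j$. The function $\phi_i$ is nondecreasing in each coordinate. It is 2-Lipschitz in coordinate $i$ and $(2/k)$-Lipschitz in each other coordinate. The envelope $G_i$ inherits these properties. So switching on a site $j\ne i$ changes $f$ by an amount in $[-L,-L+2]$, and flipping site $i$ changes $f$ by at most $L$ in absolute value.

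Also $f(0)=0$, and
$$1\ge G_i(e_i)\ge\min_t\{2(t-1/k)_++(1-t)^2\}=(1-1/k)^2,$$
so $f(e_i)\in[-2,0]$. Let $n(z)$ count the ones of $z$ outside site $i$. Then
$$-2-Ln(z)\le f(z)\le-(L-2)n(z).\tag{14}$$
The states obtained from $z$ by switching on a nonempty set of sites other than $i$ have total mass at most $\varepsilon p(z)$, where
$$\varepsilon=(1+e^{2-L})^D-1\le Ce^{-L/2}.$$

**Normalizing constant bounds.** Write $n=n(z)$ and $s=\min\{n,r\}$. We claim that
$$Z(z)\le C\binom ns e^{sL/2}.\tag{15}$$
A move from $z$ may flip site $i$, switches off $j\le s$ other sites, and switches on a set $S$ of other sites. Suppose it flips $i$. If $n\ge r$, then $j\le s-1$ and the flip contributes a factor at most $e^{L/2}$ to $W$. If $n<r$, then $n\le1$, and by (14) the flip contributes at most $e^2$.

Every move therefore has weight at most $e^2e^{sL/2}e^{-(L-2)|S|/2}$. There are at most $4\binom ns$ choices of sites to switch off. Summing over $S$ gives a factor at most $(1+e^{1-L/2})^D\le C$. This proves (15).

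**The informed sampler is fast.** For $n(z)\ge1$, let $\mathcal N(z)$ be the $\binom ns$ states obtained by switching off $s$ sites other than $i$. The right side of (15) is nondecreasing in $n$, and each such move has weight at least $e^{s(L-2)/2}$. Thus $Q(z,z')\ge\kappa/|\mathcal N(z)|$ for $z'\in\mathcal N(z)$. Similarly $Q(e_i,0)\ge\kappa$.

Take any $h$ with $h(0)=0$. For $n(z)\ge1$,
$$h(z)^2\le\frac2{|\mathcal N(z)|}\sum_{z'\in\mathcal N(z)}\Big[\big(h(z)-h(z')\big)^2+h(z')^2\Big].$$
Multiply by $p(z)$ and sum, then add the bound $p(e_i)h(e_i)^2\le C\mathcal E_Q(h)$. This gives $E_ph^2\le C\mathcal E_Q(h)+2\varepsilon E_ph^2$. For large $L$ we have $\varepsilon\le1/4$, so $\mathrm{Gap}(Q)\ge\kappa$.

**Conclusions.** Reversibility gives $P(0,z)\le p(z)/p(0)$. The states other than $0$ and $e_i$ have total mass at most $2\varepsilon p(0)$. Also $1-p(0)\ge\kappa$, because $p(e_i)\ge e^{-2}p(0)$. Testing with the indicator of $0$ and using (13),
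$$\mathrm{Gap}(P)\le\frac{1-P(0,0)}{1-p(0)}\le C\big(P(0,e_i)+2\varepsilon\big)\le CBLe^{-L/2}.$$
This proves part (a).

Finally, $G_i$ is minimized at $0$, so all coordinates of $\nabla f(0)$ are equal. For $r=1$, GWG therefore has $Q^\nabla(0,e_i)\le1/D$. The same test function gives $\mathrm{Gap}(Q^\nabla)\le Ce^{-L/2}\,\mathrm{Gap}(Q)$, as claimed in Section 4.2.

### B.2 Wide Windows

We use the following case of the extension theorem of Wells (1973); see also Le Gruyer (2009). If a function $F$ on a set $U\subseteq\mathbb R^n$ satisfies $|F(a)-F(a')|\le\frac\ell4\|a-a'\|^2$, then it has an $\ell$-smooth extension whose gradient vanishes on $U$.

**Definitions.** Take $D=r$, so that $H(x)=\mathcal X\setminus\{x\}$. For a hidden state $v$, let $A_v\subseteq A_v^+$ be the closed Hamming balls around $v$ of radii $\rho r<\rho^+r$. Let $\alpha$ and $\alpha^+$ be their uniform probabilities. We will choose the parameters so that
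$$\log(1/\alpha)\le\ell(\rho^+-\rho)r/16,\qquad\delta:=\alpha^+/\sqrt\alpha\le1/2.\tag{16}$$

On $\mathcal X$, define
$$f_v(y)=\log(1/\alpha)\,\min\Big\{1,\ \frac{(\rho^+r-d(y,v))_+}{(\rho^+-\rho)r}\Big\}.$$
By (16), this function is $(\ell/16)$-Lipschitz in Hamming distance.

For a real point $z$, let $\bar z$ be its sitewise nearest state, with ties broken by a fixed rule. At any site where a state $y$ differs from $\bar z$, we have $\|y_i-z_i\|\ge1/2$. Thus $d(y,\bar z)\le4\|y-z\|^2$. Set $f_v(z)=0$ whenever $\bar z\notin A_v^+$. The extension theorem then applies on $U=\mathcal X\cup\{z:\bar z\notin A_v^+\}$. It gives an $\ell$-smooth $f_v$ whose value and gradient at $z$ vanish unless $\bar z\in A_v^+$.

**The informed sampler.** The uniform average of $e^{f_v/2}$ is at most $1+\delta\le2$, so $Z(x)\le2|\mathcal X|e^{-f_v(x)/2}$. Since $f_v\ge0$ on $\mathcal X$, we also have $p(y)\le e^{f_v(y)}/|\mathcal X|$. For $x\ne y$ it follows that
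$$Q(x,y)\ge\frac{e^{f_v(y)-\max\{f_v(x),f_v(y)\}/2}}{2|\mathcal X|}\ge\frac{\sqrt\alpha}2\,p(y).$$
Hence $\mathrm{Gap}(Q)\ge\sqrt\alpha/2$.

**A first-order sampler.** Run the sampler from any state $x$ on the zero function, and draw $v$ uniformly and independently. The probability that some evaluation point or the output rounds into $A_v^+$ is at most $(B+1)\alpha^+$. Outside this event, the run on $f_v$ is identical and ends outside $A_v^+$. Averaging over $x$ as well, some $v$ has a kernel $P$ with
$$\frac1{|\mathcal X|}\sum_xP(x,A_v^+)\le2B\alpha^+.$$
The target is uniform on the complement of $A_v^+$. Moreover $p(A_v^+)\ge1/2$, because $A_v$ alone has unnormalized mass $|\mathcal X|$. Testing with the indicator of $A_v^+$ gives
$$\mathrm{Gap}(P)\le\frac{2B\alpha^+}{p(A_v^+)(1-\alpha^+)}\le8B\alpha^+\le16B\delta\,\mathrm{Gap}(Q).$$

**Conclusions.** For $\ell\le1$, use binary data with $\epsilon=\ell/400$, $\rho=\frac12-\epsilon$ and $\rho^+=\frac12-0.9\epsilon$. Cramér's theorem gives $\log(1/\alpha)\le2.1\epsilon^2r$ for large $r$, while (16) allows $2.5\epsilon^2r$. Hoeffding's inequality gives $\alpha^+\le e^{-1.62\epsilon^2r}$. So $\delta\le e^{-0.57\epsilon^2r}=e^{-\kappa\ell^2r}$, and (16) holds for large $r$.

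For $\ell\ge\ell_0$, a large absolute constant, use one-hot data with $K=\lfloor e^{\ell/64}\rfloor$, $\rho=0$ and $\rho^+=1/4$. Then $\alpha=K^{-r}$ and $\alpha^+\le2^rK^{-3r/4}$. So $\delta\le(2K^{-1/4})^r\le e^{-\kappa\ell r}$, and (16) holds.

For $1<\ell<\ell_0$, the targets built for $\ell=1$ are $\ell$-smooth, and we reduce $\kappa$ by the factor $\ell_0$. This proves part (b). ∎
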